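# Minimizing symmetric bisubmodular functions in a single orthant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether pendent pairs and cut-equivalent trees survive when subsets are replaced by signed sets, and complementation by negation. Let $f$ be a bisubmodular function on $\{0,\pm1\}^V$ with $f[-x]=f[x]$ and $f[0]=0$, and let $n=|V|$. We prove that a single orthant contains a minimum cut for every pair of signed elements and, up to sign, every extreme signed set. Consequently $f$ has a cut-equivalent tree and, if $n\ge2$, a pendent pair. It can also be minimized in polynomial time over the nonzero signed sets whose supports lie in any hereditary family given by a membership oracle. A randomized algorithm does this, with success probability above $1/2$, using $\lceil\log_2 n\rceil$ unconstrained bisubmodular minimizations and $O(n^3)$ further oracle calls. Without such minimizations, a greedy ordering finds a one-sided pendent pair with $O(n^2)$ function values, and a nonzero signed set of at most twice the minimum value with $O(n^3)$ function values.

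*Keywords:* Bisubmodular functions; Symmetric submodular functions; Pendent pairs; Gomory–Hu trees; Signed graphs

## 1. Introduction

Let $V$ be a set of $n$ elements. A *signed set* is a vector $x\in\{0,\pm1\}^V$, and a *signed element* is a vector $\pm e_v$ with $v\in V$. We write $x\sqsubseteq y$ if $y$ agrees with $x$ on the support $\operatorname{supp}x$. The meet $x\sqcap y$ keeps the coordinates on which $x$ and $y$ agree and is zero elsewhere. The join $x\sqcup y$ is the coordinatewise sign of $x+y$. A real-valued function $f$ on signed sets is *bisubmodular* [7–9] if

$$f[x\sqcap y]+f[x\sqcup y]\le f[x]+f[y]\qquad\text{for all }x,y. \tag{1}$$

We call it *symmetric* if

$$f[-x]=f[x]\qquad\text{for all }x. \tag{2}$$

Throughout, $f$ is symmetric and bisubmodular, satisfies $f[0]=0$, and is accessed through a value oracle. Taking $y=-x$ in (1) gives $f\ge0$, so the interesting problem is to minimize $f$ over *nonzero* signed sets.

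The theory for unsigned sets is well developed. A symmetric submodular function has a cut-equivalent tree [2,3], and the leaves of this tree give pendent pairs. Queyranne [1] finds a pendent pair by a greedy ordering, and from it a nontrivial minimizer, using $O(n^3)$ function values. Nagamochi and Ibaraki [4] extend this to functions that are both submodular and posimodular. Goemans and Soto [5] allow a hereditary constraint, such as an upper bound on the cardinality. Iwata and Konno [6] give a recent unified treatment of the orderings involved.

Bisubmodular functions are to the root systems of types B and C what submodular functions are to type A; see [10]. It is therefore natural to ask how much of this theory holds for signed sets. To our knowledge the question has not been studied. Two difficulties arise. First, negation leaves the support unchanged, so it does not exchange the two sides of a cut. Second, two cheap signed sets may agree on part of their common support and disagree on the rest.

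Our main result, Theorem 3, is that the signs can be chosen once and for all. There is a vector $W\in\{\pm1\}^V$ such that the orthant $\{x:x\sqsubseteq W\}$ contains a minimum cut for every pair of signed elements. Up to sign, it also contains every nonzero signed set that is cheaper than all its nonzero proper parts. This yields:

- a cut-equivalent tree whose cuts form a basis of $\mathbb Z^V$, and a pendent pair when $n\ge2$;
- a polynomial algorithm under any hereditary constraint on the support that is given by a membership oracle.

We also extend the ordering of [1] to signed elements. Here we obtain less than in the unsigned case. The ordering gives a one-sided pendent pair and a factor-2 approximation, while our exact algorithms use unconstrained bisubmodular minimization as a subroutine.

That subroutine has combinatorial polynomial algorithms, due to Fujishige and Iwata [11] and, in strongly polynomial form, to McCormick and Fujishige [12]. Fixing each coordinate in turn finds a nonzero minimizer with $n$ calls to it. We reduce this number to $\lceil\log_2n\rceil$ by randomization, at the price of $O(n^3)$ further oracle calls. We know of no earlier polynomial algorithm for the hereditary problem in the oracle model.

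Two other lines of work are close to ours. The method of Cheng and Hu [14] applies to arbitrary cut functions, and already provides $O(n)$ signed sets that include a minimum cut for every pair. These sets need not be nested or have consistent signs. Our use of randomization follows the isolating cuts idea of Li and Panigrahi [15], which Chekuri and Quanrud [16] extend to abstract functions. The symmetric "bisubmodular" functions of [16] are submodular on a lattice of set pairs, which is a different condition from (1).

We now give some examples. The basic one comes from a signed graph with edge signs $\varepsilon_{uv}=\pm1$ and nonnegative weights $c$:

$$f[x]=\sum_{uv}c_{uv}\,|x_u-\varepsilon_{uv}x_v|+\sum_v c_v|x_v|.$$

The first sum is the weight of the edges leaving $\operatorname{supp}x$, plus twice the weight of the frustrated edges inside it.

If $s$ is submodular and posimodular with $s[\emptyset]=0$, then

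$$f[x]=s[\{v:x_v=1\}]+s[\{v:x_v=-1\}] \tag{3}$$

is symmetric and bisubmodular. So is $r[\operatorname{supp}x]$ for a polymatroid rank function $r$.

Finally, every bisubmodular $h$ with $h[0]=0$ gives the symmetric function $h[x]+h[-x]$. This is the width, in direction $x$, of the bisubmodular polyhedron of $h$. Such polyhedra include the convex hulls of delta-matroids and of finite jump systems [9].

A signed graph can be treated through the ordinary cut function of its double cover. An oracle for $f$ offers no such cover, because it assigns no value to a set containing both $e_v$ and $-e_v$. See Kolmogorov [17] on the gap between bisubmodular functions and submodular functions on a doubled ground set.

Section 2 constructs the orthant. Section 3 derives the tree and the exact algorithms. Section 4 treats the signed ordering, and Section 5 describes some limits of these results.

## 2. A universal orthant

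Two signed sets are *compatible* if they have opposite signs in no coordinate. Let $x\setminus y$ be $x$ with its coordinates in $\operatorname{supp}y$ set to zero. When $p$ and $q$ have disjoint supports, put $f[q\mid p]\doteq f[p+q]-f[p]$.

**Lemma 1.** *Let the supports of $p$ and $r$ be disjoint from that of $q$.*

1. *If $p\sqsubseteq r$, then $f[q\mid p]\ge f[q\mid r]$.*
2. *If $p$ and $r$ are compatible, then $f[q\mid p]+f[-q\mid r]\ge0$.*

*Moreover, all signed sets $x,y$ satisfy*

$$f[x\setminus y]+f[y\setminus x]\le f[x]+f[y]. \tag{4}$$

**Proof.** Statement 1 is (1) applied to $p+q$ and $r$.

For statement 2, let $z=p\sqcup r$. Both the meet and the join of $z+q$ and $z-q$ equal $z$, so $f[q\mid z]+f[-q\mid z]\ge0$. Since $p,r\sqsubseteq z$, statement 1 finishes the argument.

For (4), write $x=a+b+c$ and $y=a-b+d$, where $a,b,c,d$ have disjoint supports, $c=x\setminus y$ and $d=y\setminus x$. By symmetry $f[a\mid d]=f[-a\mid-d]$. Hence

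$$\begin{aligned} f[x]-f[c]&=f[a\mid c]+f[b\mid a+c],\\ f[y]-f[d]&=f[-a\mid-d]+f[-b\mid a+d].\end{aligned}$$

By statement 2, the two first terms on the right have a nonnegative sum, and so do the two second terms. □

An *optimal extension* of $w$ is a minimizer of $f$ over $\{y:y\sqsupseteq w\}$. Let EXTEND$[w]$ return any optimal extension. This is one unconstrained bisubmodular minimization on the coordinates outside $\operatorname{supp}w$.

A signed set $x\ne0$ is *extreme* if $f[z]>f[x]$ for every $z\sqsubseteq x$ other than $0$ and $x$. The next lemma is a form of the standard persistency argument (cf. [17]).

**Lemma 2.** *Let $y$ be an optimal extension of $w$, and let $x$ be compatible with $w$. Then $f[x\sqcap y]\le f[x]$. If in addition $x$ is extreme and $x\sqcap y\ne0$, then $x\sqsubseteq y$.*

**Proof.** We have $x\sqcup y\sqsupseteq w$, so $f[x\sqcup y]\ge f[y]$. Now (1) gives the inequality. If $x$ is extreme, the inequality forces $x\sqcap y\in\{0,x\}$. □

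Call $y$ *optimal at* $r\in V$ if it minimizes $f$ among the signed sets that are nonzero at $r$. By symmetry, EXTEND$[e_r]$ is optimal at $r$. A set $y$ that is optimal at $r$ is also an optimal extension of $y_re_r$.

The following algorithm partitions $V$ into the supports of such sets. It keeps a list $L$ of pairs $(r,y)$, where we call $y$ a *block* and $r$ its *root*.

**Algorithm** ORTHANT$[V,f]$

1. $L\leftarrow\emptyset$
2. **while** some $v\in V$ lies in the support of no block **do**
3. &emsp; $x\leftarrow$ EXTEND$[e_v]$
4. &emsp; **for** each $(r,y)\in L$ **do**
5. &emsp;&emsp; **if** $x_r=0$ **then** $x\leftarrow x\setminus y$
6. &emsp;&emsp; **else** $x\leftarrow(x\setminus y)+x_ry_r\,y$, and remove $(r,y)$ from $L$
7. &emsp; add $(v,x)$ to $L$
8. **return** the sum $W$ of the blocks in $L$

A *terminal* is a signed element or the zero vector. For a terminal $a$, let $x(a)$ denote the inner product of $x$ and $a$. We say that $x$ *separates* two terminals $a,b$ if $x(a)\ne x(b)$. For $a\ne b$, let $\kappa[a,b]$ be the least value of a signed set separating them.

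**Theorem 3.** *ORTHANT makes at most $n$ calls to EXTEND and returns $W\in\{\pm1\}^V$ with the following properties.*

1. *Any two distinct terminals $a,b$ are separated by some $z\sqsubseteq W$ with $f[z]=\kappa[a,b]$.*
2. *Every extreme signed set $x$ satisfies $x\sqsubseteq W$ or $-x\sqsubseteq W$.*

**Proof.** We first show that, after each iteration, the blocks have disjoint supports and each block is optimal at its root. Steps 5 and 6 change $x$ only on $\operatorname{supp}y$, so $x_v$ remains nonzero. We claim that neither step increases $f[x]$.

In Step 5, $y\setminus x$ is nonzero at $r$, so $f[y\setminus x]\ge f[y]$. Then (4) gives $f[x\setminus y]\le f[x]$.

In Step 6, negate $y$ if necessary so that $x_r=y_r$. Any $z$ with $z_r=y_r$ has $f[z\sqcap y]\ge f[y]$, and so, by (1),

$$f[z\sqcup y]\le f[z]. \tag{5}$$

The new $x$ is $(x\sqcup y)\sqcup y$, and two applications of (5) prove the claim.

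The new block is thus optimal at $v$. Its support contains those of the removed blocks and misses those of the remaining ones. Each iteration therefore covers at least one more element. The algorithm stops after at most $n$ iterations, with $W\in\{\pm1\}^V$.

For statement 1, let $x$ separate $a$ and $b$ with $f[x]=\kappa[a,b]$. By exchanging $a$ with $b$, and by negating $x$, we may assume that $x(a)=1$ and $x(b)\ne1$. By negating $a$, $b$ and $x$ together, we may also assume that $a\sqsubseteq W$. Let $(r,y)\in L$ satisfy $a\sqsubseteq y$. We find a separating set $z\sqsubseteq y$ with $f[z]\le f[x]$.

*Case 1: $x_r\ne-y_r$.* Take $z=x\sqcap y$. Then $z(a)=1$ and $z(b)\ne1$. Lemma 2, with $w=y_re_r$, gives $f[z]\le f[x]$.

*Case 2: $x_r=-y_r$ and $y(b)\ne1$.* Take $z=y$. It separates $a$ and $b$, and $f[y]\le f[x]$ because $x_r\ne0$.

*Case 3: $x_r=-y_r$ and $y(b)=1$.* Put $x'=(-x)\sqcup y$. By (5) and symmetry, $f[x']\le f[x]$. Since $x'_r=y_r$, Lemma 2 shows that $z=x'\sqcap y$ has $f[z]\le f[x']$. A coordinatewise check gives $z=y-(x\sqcap y)$, so $z(a)=0$ and $z(b)=1$.

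For statement 2, choose $(r,y)\in L$ such that the supports of $x$ and $y$ meet. If $x_r\ne0$, negate $x$ if necessary so that $x_r=y_r$. If $x_r=0$, negate $x$ if necessary so that $x\sqcap y\ne0$. In both cases $x$ is compatible with $y_re_r$, and $x\sqcap y\ne0$. Lemma 2 gives $x\sqsubseteq y\sqsubseteq W$. □

## 3. Using the orthant for finding optimum signed sets

For $W\in\{\pm1\}^V$ and $A\subseteq V$, let $W|_A$ equal $W$ on $A$ and zero elsewhere. As in [4], we add an element $o\notin V$. Define a set function on $V+o$ by

$$g_W[A]\doteq g_W[(V+o)\setminus A]\doteq f[W|_A]\qquad(A\subseteq V). \tag{6}$$

This function is symmetric, and it is also submodular. For two sets that both avoid $o$, or both contain it, the submodular inequality is an instance of (1). For $A$ and $(V+o)\setminus B$, with $A,B\subseteq V$, it is (4) applied to $W|_A$ and $W|_B$.

Every symmetric submodular function has a cut-equivalent tree [3]. This is a tree on the ground set in which deleting any edge leaves two components that form a minimum cut between the ends of that edge. For $g_W$ it can be computed by $n$ submodular minimizations.

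Take $W$ from Theorem 3, and root such a tree for $g_W$ at $o$. For $v\in V$, let $\pi(v)$ be the parent of $v$, and let $C_v$ consist of $v$ and its descendants. Put

$$c^v\doteq W|_{C_v},\qquad a^v\doteq W_ve_v,\qquad a^o\doteq0.$$

**Theorem 4.** *The signed sets $c^v$ ($v\in V$) form a basis of $\mathbb Z^V$. Every signed set $x$ is an integer combination of those $c^v$ for which $f[c^v]\le f[x]$.*

**Proof.** For every $x\in\mathbb Z^V$,

$$x=\sum_{v\in V}\bigl(x(a^v)-x(a^{\pi(v)})\bigr)\,c^v. \tag{7}$$

Indeed, the inner product of the right side with $a^u$ telescopes, along the path from $u$ to $o$, to $x(a^u)$. Thus the $n$ vectors $c^v$ generate $\mathbb Z^V$.

By the choice of the tree, $c^v$ has the least value among the sets $z\sqsubseteq W$ that separate $a^v$ and $a^{\pi(v)}$. Theorem 3 then gives

$$f[c^v]=\kappa[a^v,a^{\pi(v)}]. \tag{8}$$

If $x$ is a signed set and the coefficient of $c^v$ in (7) is nonzero, then $x$ separates these two terminals. Hence $f[x]\ge f[c^v]$. □

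Let $t,u$ be signed elements on different coordinates. We call $(t,u)$ a *pendent pair* if $\kappa[t,u]=f[u]$.

**Corollary 5.**

1. *For every proper subgroup $\Lambda$ of $\mathbb Z^V$, one of the $c^v$ minimizes $f$ over the signed sets outside $\Lambda$.*
2. *If $n\ge2$, then $f$ has a pendent pair.*

**Proof.** If $x\notin\Lambda$, then some $c^v$ with a nonzero coefficient in (7) lies outside $\Lambda$. This proves statement 1.

If the rooted tree has a leaf $v\in V$ with $\pi(v)\ne o$, then $c^v=a^v$, and $(a^{\pi(v)},a^v)$ is pendent by (8). Otherwise the tree is a star centred at $o$, and $\kappa[e_v,0]=f[e_v]$ for all $v$. In that case let $u$ be a signed element of least value, and let $t$ be any signed element on another coordinate. A set separating $t$ and $u$ is nonzero on one of these two coordinates, so its value is at least $f[u]$. □

The choice $\Lambda=\{z:z(a)=z(b)\}$ shows that the tree holds a minimum cut for every pair of terminals. For nonempty $T\subseteq V$, the choice $\Lambda=\{z:\sum_{v\in T}z_v\text{ is even}\}$ shows that it holds a cheapest signed set whose support is $T$-odd.

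Theorem 4 also has a geometric reading. For $z\in\mathbb Z^V$ and $j\ge1$, let $x^j$ record the signs of the coordinates with $|z_v|\ge j$. Then $z=\sum_jx^j$. If $f[x]=h[x]+h[-x]$, the greedy formula [8,9] shows that the bisubmodular polyhedron of $h$ has width $\sum_jf[x^j]$ in direction $z$. Applying Theorem 4 to each $x^j$, we see that every integer direction is an integer combination of directions $c^v$ of no greater width. So one lattice basis attains all the successive minima of the width.

We now turn to hereditary constraints. Let $\mathcal I\subseteq2^V$ be closed under taking subsets, contain a nonempty set, and be given by a membership oracle. Consider the problem

$$\min\{f[x]:x\ne0,\ \operatorname{supp}x\in\mathcal I\}. \tag{9}$$

We use the following theorem of Goemans and Soto [5]. A symmetric submodular function on $m$ elements can be minimized, in polynomial time and with $O(m^3)$ value and membership queries, over the nonempty members of a hereditary family that excludes the ground set.

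To solve (9) we need an orthant that contains just one optimum. Such an orthant can be found with far fewer calls than ORTHANT uses.

**Algorithm** RANDOM-ORTHANT$[V,f]$

1. order $V$ uniformly at random; $w\leftarrow0$; $\ell\leftarrow\lceil\log_2n\rceil$
2. **for** $i=0$ to $\ell-1$ **do**
3. &emsp; set $w_v\leftarrow1$ for each $v$ among the first $2^i$ elements with $w_v=0$
4. &emsp; $w\leftarrow$ EXTEND$[w]$
5. set the remaining zero coordinates of $w$ to $1$, and **return** $w$

**Theorem 6.** *Problem (9) can be solved deterministically with at most $n$ calls to EXTEND, $O(n^3)$ further value and membership queries, and polynomially many other operations. With $\lceil\log_2n\rceil$ calls to EXTEND and the same further work, it can be solved with probability greater than $1/2$.*

**Proof.** Fix an optimum $x$ of (9) whose support $X$ is inclusionwise minimal. Since $\mathcal I$ is hereditary, $x$ is extreme. If $x\sqsubseteq W$ or $-x\sqsubseteq W$, then applying [5] to $g_W$ and $\mathcal I$ solves (9). So Theorem 3 proves the first assertion.

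It remains to show that the output of RANDOM-ORTHANT contains $x$ or $-x$ with probability greater than $1/2$. This is clear if $|X|=1$. Otherwise let $\alpha<\beta$ be the first two positions occupied by elements of $X$, and define $j$ by $2^{j-1}<\beta\le2^j$. Given $\beta$, the position $\alpha$ is uniform on $\{1,\dots,\beta-1\}$. Hence $\alpha\le2^{j-1}$ with conditional probability $2^{j-1}/(\beta-1)>1/2$. Assume that this event occurs.

Let $i$ be the least index with $\alpha\le2^i$. Then $i\le j-1\le\ell-1$, and exactly one of the first $2^i$ elements lies in $X$. The algorithm never changes a nonzero coordinate. We are therefore done as soon as $w$ contains $x$ or $-x$.

In the rounds before $i$, Step 3 does not touch $X$. If $w$ vanishes on $X$ before Step 4, then both $x$ and $-x$ are compatible with it. By Lemma 2, the new $w$ either still vanishes on $X$ or contains one of $\pm x$.

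We may thus assume that $w$ vanishes on $X$ at the start of round $i$. After Step 3 it has exactly one nonzero coordinate in $X$. One of $\pm x$ agrees with $w$ on that coordinate. By Lemma 2, the extension found in Step 4 contains that signed set. □

With the algorithm of [12] for EXTEND, both methods are combinatorial and strongly polynomial.

Fewer function values suffice if we use the randomized algorithm of Jiang [13]. For a convex function whose set of minimizers is an integral polytope in $[-1,1]^n$, it finds an integral minimizer in polynomial time with $O(n^2\log\log n/\log n)$ separation queries. The convex extension of a bisubmodular function [8] has this property, and each subgradient costs $O(n)$ function values. Problem (9) can therefore be solved, with constant success probability, using $O(n^3\log\log n)$ oracle calls. By comparison, fixing each coordinate in turn with the same subroutine uses $O(n^4\log\log n/\log n)$ calls, and handles only $\mathcal I=2^V$.

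## 4. Signed orderings

We now describe what a greedy ordering achieves without EXTEND. Let $n\ge2$. The algorithm is that of [1], except that each step chooses a sign as well as an element.

After signed elements $v_1,\dots,v_i$ have been chosen, put $W^i\doteq v_1+\dots+v_i$. Let $R_i$ be the set of the $2(n-i)$ signed elements on the unused coordinates. For $z\in R_i$ define

$$k_i[z]\doteq f[W^i]+f[z]-f[W^i+z].$$

These keys are nonnegative by (1), and $k_0=0$.

**Algorithm** SIGNED-PAIR$[V,f]$

1. **for** $i=1$ to $n$ **do** choose $v_i\in R_{i-1}$ with the largest key $k_{i-1}$
2. **return** $(t,u)=(v_{n-1},v_n)$

Say that $x$ *splits* two signed elements if exactly one of them is $\sqsubseteq x$. For $0\le i\le n-1$, put

$$H_i[x]\doteq f[W^i+(x\setminus W^i)]+f[W^i-(x\setminus W^i)]-2f[W^i].$$

Put $M_0\doteq0$, and for $1\le i\le n-1$ put

$$M_i[x]\doteq\max\{k_i[z]:z\in R_i,\ x\text{ splits }z\text{ and }v_i\}.$$

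Here and below, an empty maximum is zero.

**Lemma 7.** *For every signed set $x$ and all $i=0,\dots,n-1$,*

$$2f[x]\ge H_i[x]+M_i[x]+M_i[-x]. \tag{10}$$

**Proof.** Equality holds for $i=0$. We show that the right side does not increase from $i-1$ to $i$. Write $w=W^{i-1}$, $v=v_i$ and $y=x\setminus W^i$, and let $m[p]\doteq f[v\mid w+p]$. By Lemma 1, $m[p]\ge m[p']$ whenever $p\sqsubseteq p'$. For $z\in R_i$,

$$k_i[z]-k_{i-1}[z]=m[0]-m[z].$$

Let $N[x]$ be the maximum of this increment over the $z\in R_i$ that $x$ splits from $v$.

Suppose that $x$ splits $z\in R_i$ and $v$. If $i\ge2$, then $x$ splits $v_{i-1}$ from either $z$ or $v$. Since $k_{i-1}[z]\le k_{i-1}[v]$, in both cases $k_{i-1}[z]\le M_{i-1}[x]$. The same inequality is trivial for $i=1$. Hence $M_i[x]\le M_{i-1}[x]+N[x]$, and likewise for $-x$. It now suffices to prove

$$H_{i-1}[x]-H_i[x]\ge N[x]+N[-x]. \tag{11}$$

Both sides are unchanged when $x$ is negated, so assume $x(v)\ge0$. Then $-x$ splits $z$ and $v$ exactly when $z\sqsubseteq-y$. Therefore

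$$N[-x]\le m[0]-m[-y]. \tag{12}$$

If $x(v)=0$, then similarly $N[x]\le m[0]-m[y]$. The left side of (11) equals $2m[0]-m[y]-m[-y]$, so (11) holds.

If $x(v)=1$, then

$$\begin{aligned}H_{i-1}[x]-H_i[x]&=f[w-v-y]-f[w+v-y]+2m[0]\\&=\bigl(m[0]+f[-v\mid w-y]\bigr)+\bigl(m[0]-m[-y]\bigr).\end{aligned}$$

Now $x$ splits $z$ and $v$ exactly when $z\not\sqsubseteq y$. Such a $z\in R_i$ exists because $i<n$. For each such $z$, the signed sets $w+z$ and $w-y$ are compatible, so Lemma 1 gives $f[-v\mid w-y]\ge-m[z]$. The first bracket is therefore at least $N[x]$. The second is at least $N[-x]$ by (12). □

Define

$$p\doteq\tfrac12k_{n-1}[u],\qquad q\doteq\tfrac12k_{n-1}[-u],\qquad\sigma\doteq\tfrac12H_{n-1}[u].$$

Then $p\ge q\ge0$ by the choice of $u$, and $\sigma\ge0$ by Lemma 1. Expanding the definitions gives $p+q+\sigma=f[u]$.

**Theorem 8.** *SIGNED-PAIR uses $O(n^2)$ function values and $O(n^2)$ other operations. Its output $(t,u)$ satisfies, for every signed set $x$,*

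$$f[x]\ge\begin{cases}p+q+\sigma&\text{if }x(u)\ne0\text{ and }x(t)=0,\\ 2p+\sigma&\text{if }x(u)=-x(t)\ne0,\\ 2q+\sigma&\text{if }x(u)=x(t)\ne0,\\ p&\text{if }x(u)=0\text{ and }x(t)\ne0.\end{cases} \tag{13}$$

*In particular, $(t,u)$ is a one-sided pendent pair:*

$$f[u]=\min\{f[x]:u\sqsubseteq x,\ t\not\sqsubseteq x\}. \tag{14}$$

**Proof.** Each of the $n$ steps examines at most $2n$ keys, which gives the bounds on the work.

Apply Lemma 7 with $i=n-1$. Here $R_{n-1}=\{u,-u\}$ and $H_{n-1}[x]=2\sigma|x(u)|$. In the four cases of (13), $M_{n-1}[x]+M_{n-1}[-x]$ equals $2p+2q$, $4p$, $4q$ and $2p$, respectively. This proves (13). The first two cases give (14), since $2p+\sigma\ge p+q+\sigma=f[u]$. □

For the function (3) with $s$ symmetric, (14) implies the pendent pair property of [1].

We use Theorem 8 recursively. At each stage we record $u$, expanded to a signed set on $V$, and then remove its coordinate in one of two ways.

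- If $p\ge f[u]/2$, we *merge* $u$ into $t$ by passing to $f'[x']=f[x'+x'(t)\,u]$.
- Otherwise we *delete* $u$ by fixing its coordinate at zero.

Both substitutions commute with meet, join and negation, so the new function is again symmetric and bisubmodular. When one coordinate remains, we record it as well.

**Theorem 9.** *This procedure uses $O(n^3)$ function values. The cheapest recorded signed set is nonzero and has value at most $2\min_{x\ne0}f[x]$.*

**Proof.** The count follows from Theorem 8, and every recorded set is nonzero. Let $x$ minimize $f$ over the nonzero signed sets. If $x$ satisfies all the restrictions imposed, then $x$ or $-x$ is the last set recorded.

Otherwise consider the first restriction that $x$ violates, and regard $x$ as a signed set of the instance at that stage. If the restriction is a merge, then $x(u)\ne x(t)$, and (13) gives $f[x]\ge p\ge f[u]/2$. If it is a deletion, then $x(u)\ne0$, and (13) gives $f[x]\ge q+\sigma>f[u]/2$. In both cases the set recorded at that stage has value at most $2f[x]$. □

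## 5. Related problems

Computing the tree of Theorem 4 is at least as hard as general bisubmodular minimization. This follows from a signed counterpart of Lemma 4 in [1].

Let $h$ be any bisubmodular function on the signed sets of $V'$, with $|h|\le K$, and let $s\notin V'$. For $y\in\{0,\pm1\}^{V'}$ define

$$F[y+e_s]\doteq h[y],\qquad F[y-e_s]\doteq h[-y],\qquad F[y]\doteq2K\bigl(|\operatorname{supp}y|-|V'|-1\bigr).$$

**Lemma 10.** *$F$ is symmetric and bisubmodular. If $y+e_s$ minimizes $F$ among the signed sets separating $e_s$ and $0$, then $y$ minimizes $h$.*

**Proof.** Only bisubmodularity needs an argument. By [18], it is equivalent to the two conditions

$$F[a\mid x]\ge F[a\mid x+b],\qquad F[a\mid x]+F[-a\mid x]\ge0.$$

Here $a$ is any signed element outside $\operatorname{supp}x$, and $b$ is any signed element outside $\operatorname{supp}(x+a)$.

The instances in which neither added element lies on $s$ follow from the bisubmodularity of $h$ if $x_s\ne0$. They are immediate if $x_s=0$, because every marginal value is then $2K$.

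The first condition is symmetric in $a$ and $b$, so its remaining case is $b=\pm e_s$. There its left side is $2K$, and its right side is a difference of two values of $h$. The remaining case of the second condition is $a=\pm e_s$, where its left side is $h[x]+h[-x]-2F[x]\ge2K$. □

Subtracting the constant $F[0]$ normalizes $F$ without affecting these conclusions.

Our notion of separation records only whether $x(a)-x(b)$ is nonzero. One could instead minimize the ratio $f[x]/|x(a)-x(b)|$ over the separating sets. No tree, and no single orthant, serves for that problem in general. For $f[x]=\sqrt{|\operatorname{supp}x|}$ and signed elements $a,b$ on different coordinates, the only minimizers of the ratio are $\pm(a-b)$. So $n(n-1)$ signed sets are needed, even up to sign.

Finally, the pair returned by SIGNED-PAIR need not be pendent in the two-sided sense of Corollary 5. For $f[x]=|x_1-x_2|+|x_2|$ and $v_1=e_1$, the algorithm returns $(e_1,e_2)$. Here $f[e_2]=2$, while $\kappa[e_1,e_2]=f[e_1]=1$. Complementation makes the two sides equivalent for unsigned sets, but negation does not.

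A two-sided pendent pair always exists by Corollary 5. An algorithm finding one with $O(n^2)$ function values would minimize $f$ exactly over the nonzero signed sets with $O(n^3)$ function values. We leave the existence of such an algorithm open.
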